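# Inexact Generalized Proximal Alternating Direction Methods of Multipliers with Random Linear Data: Sharp $O(1/t^2)$ Mean Rates and Logarithmic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Jiang and Li proved ergodic and best-iterate $O(1/t)$ rates for two inexact generalized proximal alternating direction methods of multipliers (ADMM), with positive definite proximal terms and a relaxation factor in $(0,2)$. We sharpen these rates for the same algorithms and for arbitrary convex objectives, by studying how they depend on the linear cost and the right-hand side. Let these data be uniformly distributed on a convex body in $\mathcal R^d$ containing a ball of radius $\sigma$. Consider the instances having a KKT point of norm at most $R$, and starting points of norm at most $R$. For square-summable relative tolerances not exceeding $1/2$, the $O(1/t)$ bounds hold for the tail average and the last iterate with an extra factor $e^{-t/\tau}$, where $\mathbb P(\tau>s)=O(d^4(1+R/\sigma)^2/s)$. Thus both rates become $O(1/t^2)$ in the mean over these instances. The mean number of iterations needed to reach residual $\varepsilon\le R/2$ is $O(d^4(1+R/\sigma)^2\log(R/\varepsilon))$. The orders in $t$, $s$, $\varepsilon$ and $R/\sigma$ are optimal for the method. For summable absolute tolerances, the rates hold with explicit additional tolerance terms.

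**Key words:** *convex programming, alternating direction method of multipliers, inexact, convergence rate, smoothed analysis*

**Mathematics Subject Classification:** *90C25, 90C30, 47H05*

## 1 Introduction

Our subject is the family of separable convex programs

$$\min\{f_v(x,y):=\theta_1(x)-c_1^Tx+\theta_2(y)-c_2^Ty\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

indexed by the linear data $v=(c_1,c_2,b)\in\mathcal R^d$, where $d=n+p+m\ge3$. Here $A\in\mathcal R^{m\times n}$ and $B\in\mathcal R^{m\times p}$. The sets $\mathcal X\subseteq\mathcal R^n$ and $\mathcal Y\subseteq\mathcal R^p$ are nonempty, closed and convex. The real-valued functions $\theta_1,\theta_2$ are convex and otherwise arbitrary.

The alternating direction method of multipliers (ADMM) goes back to [9, 10]. Sun, Jiang and Li [25] combined the relaxation of [7], the proximal terms of [12] and the error criteria of [18] into an inexact generalized proximal ADMM (GPADMM). Fix $\alpha\in(0,2)$ and symmetric positive definite matrices $G,S,H$, and write $\mathcal N$ for the normal cone. A step from $w^k=(x^k,y^k,\lambda^k)$ with errors $\xi_x^k,\xi_y^k$ is defined by

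$$\begin{cases}
c_1+A^T\bar\lambda^k-G(x^{k+1}-x^k)-\xi_x^k\in\partial\theta_1(x^{k+1})+\mathcal N_{\mathcal X}(x^{k+1}),\\
\bar\lambda^k=\lambda^k-H(Ax^{k+1}+By^k-b),\\
c_2+B^T\lambda^{k+1}-S(y^{k+1}-y^k)-\xi_y^k\in\partial\theta_2(y^{k+1})+\mathcal N_{\mathcal Y}(y^{k+1}),\\
\lambda^{k+1}=\lambda^k-\alpha(\lambda^k-\bar\lambda^k)+HB(y^k-y^{k+1}).
\end{cases}\tag{1.2}$$

In [25] the errors are controlled by summable absolute tolerances (Algorithm 1) or by square-summable relative tolerances (Algorithm 2). Both algorithms are shown to converge. The gap of the averaged iterate is $O(1/t)$, and so is the smallest of the first $t$ squared residuals.

Such worst-case rates are well understood. See [5, 8, 13, 14] for exact methods and [15] for inexact fixed-point iterations. In high dimension, the order $1/t$ for the objective error and the gap is a barrier for first-order methods [19]. A squared residual of order $1/t^2$ can be obtained by changing the algorithm through Halpern acceleration [24]. The optimality of that approach is studied in [4], and inexact versions are given in [27].

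Linear convergence is known under an error bound [11, 20]. Error bounds are generic in a qualitative sense: Mignot's differentiability theorem [16], combined with [20], gives eventual linear convergence of the proximal point method for almost every solvable right-hand side. See also [6] for semialgebraic problems. These results do not say how slow the linear rate is likely to be, or when it begins. The closest quantitative results we know are in the spirit of smoothed analysis [22] and concern polyhedral problems, namely perturbed matrix games [2] and random linear programs [26].

We give a quantitative result for every family (1.1). Let $v$ be uniformly distributed on a compact convex set $U\subset\mathcal R^d$ containing a Euclidean ball of radius $\sigma>0$. For $R>0$ put

$$\mathcal V:=\{v\in U\mid \text{(1.1) has a KKT point of norm at most }R\},\qquad \kappa:=d^4(1+R/\sigma)^2,$$

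and write $\mathbb E_R[Y]:=\mathbb E[Y\,\mathbf 1_{\{v\in\mathcal V\}}]$. The following quantities are defined precisely in Section 2:

- $r_t$ is the residual used in [25], and $N_\varepsilon$ is the first index with $r_k\le\varepsilon$;
- $\tilde w_t$ is the average over the second half of the run;
- $\mathcal E_v$ is the sum of the gap used in [25], the objective error and the constraint violation.

**Theorem 1.1.** *Fix $E_2\ge1$. There is a measurable function $\tau:U\to[1,\infty]$ with*

$$\mathbb P(\tau>s)\le C\kappa/s\qquad\forall s>0$$

*and the following property. Let $v\in\mathcal V$, and let $w^*$ be a KKT point with $\|w^*\|\le R$. Run Algorithm 2 with $\|w^0\|\le R$ and with tolerances satisfying $\nu_k\le1/2$ and $\sum_k\nu_k^2\le E_2$. Then, for all $t\ge1$,*

$$\|w^t-w^*\|\le CR\,e^{-t/\tau(v)},\qquad \mathcal E_v(\tilde w_t)\le\frac{CR(1+R)}{t}\,e^{-t/\tau(v)},\qquad r_t^2\le\frac{CR^2}{t}\,e^{-t/\tau(v)}.$$

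*Moreover, for $t\ge1$ and $0<\varepsilon\le R/2$,*

$$\mathbb E_R[\mathcal E_v(\tilde w_t)]\le\frac{C\kappa R(1+R)}{t^2},\qquad \mathbb E_R[r_t^2]\le\frac{C\kappa R^2}{t^2},\qquad \mathbb E_R[N_\varepsilon]\le C\kappa\log\frac R\varepsilon .$$

*The constant $C$ depends only on $\alpha$, $E_2$ and an upper bound for the spectral norms of $B,G^{\pm1},S^{\pm1},H^{\pm1}$.*

On the null set where $\tau=\infty$, the theorem still gives the $O(1/t)$ orders of [25], now for the tail average and the last iterate. Everywhere else it gains an exponential factor. No smoothness, strong convexity, polyhedrality or error bound is assumed. The starting point and the errors may be chosen adversarially after $v$ is known.

The $O(1/t^2)$ rates are means over the data, and their constants depend polynomially on $d$. The examples in Section 6 show that these rates cannot hold uniformly in $v$.

The usual error-bound argument does not give Theorem 1.1. An error bound with constant $L$ yields a time constant of order $L^2$ [20]. In the first example of Section 6 one has $L\ge1/|c_1|$, so that argument gives at best the tail $s^{-1/2}$. We show instead that a slow orbit either stalls or turns around the solution. Stalling produces a long segment, and turning produces a large triangle, on which the KKT operator is nearly constant in a suitable sense. A volume estimate shows that both events are rare.

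Section 2 fixes the notation. Section 3 proves the basic estimates and the volume argument. Sections 4 and 5 treat absolute and relative error control. Section 6 proves sharpness, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Variational Reformulation of (1.1)

Write $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $\mathcal W=\mathcal X\times\mathcal Y\times\mathcal R^m$. Define

$$T(w):=\begin{pmatrix}\partial\theta_1(x)+\mathcal N_{\mathcal X}(x)-A^T\lambda\\ \partial\theta_2(y)+\mathcal N_{\mathcal Y}(y)-B^T\lambda\\ Ax+By\end{pmatrix},\qquad Q_v(w):=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\Ax+By\end{pmatrix}-v .$$

The operator $T$ does not depend on $v$. It is maximal monotone, being a subdifferential plus a skew linear map. The set of KKT points of (1.1) is $\mathcal W_v^*:=T^{-1}(v)$.

Since the graph of $T$ is closed, $\mathcal V$ is closed. Our statements about means have content when $\mathcal V$ has positive measure. If $\mathcal W^*_{v_0}$ is nonempty and bounded, then $T^{-1}$ is nonempty-valued and bounded near $v_0$ [21, Chapter 12]. In that case $\mathcal V=U$ for a small ball $U$ around $v_0$ and large $R$.

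For $\tilde w\in\mathcal W$, the gap used in [25] is

$$\mathcal G_v(\tilde w):=\sup\{\theta(\tilde u)-\theta(u)+(\tilde w-w)^TQ_v(w)\mid w\in\mathcal W,\ \|w-\tilde w\|\le1\}\ge0 .$$

With $f_v^*$ the optimal value of (1.1), we bound the larger quantity

$$\mathcal E_v(\tilde w):=\mathcal G_v(\tilde w)+|f_v(\tilde u)-f_v^*|+\|A\tilde x+B\tilde y-b\| .$$

### 2.2 Some Notations

We use the matrices $P=P_\alpha$ and $M=M_\alpha$ of [25], together with a third matrix $K$:

$$P=\begin{pmatrix}G&0&0\\0&S&0\\0&0&(2-\alpha)H^{-1}\end{pmatrix},\quad M=\begin{pmatrix}G&0&0\\0&S+\frac1\alpha B^THB&\frac{1-\alpha}\alpha B^T\\0&\frac{1-\alpha}\alpha B&\frac1\alpha H^{-1}\end{pmatrix},\quad K=\begin{pmatrix}I&0&0\\0&I&0\\0&-HB&\alpha I\end{pmatrix}.$$

Since $\|w\|_M^2=\|w\|_P^2+\frac1\alpha\|By+(1-\alpha)H^{-1}\lambda\|_H^2$, we have $M\succeq P\succ0$.

The letters $c,C,C_0,C_1,\dots$ denote positive constants with only the dependence stated in Theorem 1.1. Unnumbered constants may change from line to line. In particular, $P$, $M$, $K$ and their inverses have norms at most $C$. We write $|\cdot|$ for the Lebesgue measure of a set and $\mathbb B(v,\rho)$ for a closed Euclidean ball.

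For a sequence satisfying (1.2) and a fixed $w^*\in\mathcal W_v^*$, put

$$\bar w^k:=(x^{k+1},y^{k+1},\bar\lambda^k),\qquad \xi^k:=(\xi_x^k,\xi_y^k,0),$$

$$D_k:=\|w^k-w^*\|_M,\qquad r_k:=\|w^k-\bar w^k\|_P,\qquad a_k:=\|\xi^k\|_{M^{-1}} .$$

From $M\succeq P$ we get

$$a_k^2\le\|\xi_x^k\|_{G^{-1}}^2+\|\xi_y^k\|_{S^{-1}}^2.\tag{2.1}$$

Let $\tilde w_{s,t}$ be the arithmetic mean of $\bar w^s,\dots,\bar w^t$. Put $\tilde w_t:=\tilde w_{\lceil t/2\rceil,t}$ and $N_\varepsilon:=\inf\{k\mid r_k\le\varepsilon\}$.

The subproblems in (1.2) are strongly convex. Hence the error-free step from any $z\in\mathcal R^d$ is uniquely defined. We denote its output by $\Phi z$ and its barred point by $\bar\Phi z$, suppressing the dependence on $v$. Note that $\Phi w^*=\bar\Phi w^*=w^*$.

Every mean below is estimated through a measurable majorant. If a run does not depend measurably on $v$, the bounds hold for the outer expectation.

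### 2.3 Two Classical Results

**Minty's theorem [17].** If $T$ is maximal monotone on $\mathcal R^d$ and $\Gamma$ is symmetric positive definite, then $I+\Gamma T$ is onto. For $\eta>0$, the map $(I+\eta T)^{-1}$ is single-valued, everywhere defined and nonexpansive.

**The Stein–Strömberg inequality [23].** There is an absolute constant $C$ such that every finite Borel measure $\mu$ on $\mathcal R^d$ satisfies

$$\Big|\Big\{v\ \Big|\ \sup_{\rho>0}\frac{\mu(\mathbb B(v,\rho))}{|\mathbb B(v,\rho)|}>s\Big\}\Big|\le\frac{Cd}{s}\,\mu(\mathcal R^d)\qquad\forall s>0.\tag{2.2}$$

In [23] this is stated for measures with a density. The general case follows from Fatou's lemma, because the maximal function of $\mu$ is at most the lower limit of the maximal functions of its mollifications.

## 3 Some Preliminary Assertions

### 3.1 Estimates for Fixed Data

Here $v$ and $w^*\in\mathcal W_v^*$ are fixed, and $\{w^k\}$ is any sequence satisfying (1.2). The arguments of this subsection follow the contraction analysis of [13, 14, 25].

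**Lemma 3.1.** *We have $w^k-w^{k+1}=K(w^k-\bar w^k)$ and*

$$v+M(w^k-w^{k+1})-\xi^k\in T(\bar w^k).\tag{3.1}$$

*For every $z\in\mathcal R^d$,*

$$2(\bar w^k-z)^TM(w^k-w^{k+1})=\|w^k-z\|_M^2-\|w^{k+1}-z\|_M^2-r_k^2,\tag{3.2}$$

$$\|w^{k+1}-\Phi z\|_M^2+\|(w^k-\bar w^k)-(z-\bar\Phi z)\|_P^2\le\|w^k-z\|_M^2+2a_k\|w^{k+1}-\Phi z\|_M.\tag{3.3}$$

*Proof.* The first claim is the last line of (1.2). Multiplication gives

$$MK=\begin{pmatrix}G&0&0\\0&S+B^THB&(1-\alpha)B^T\\0&-B&H^{-1}\end{pmatrix},\qquad MK+K^TM-K^TMK=P .$$

By the first formula, the three rows of (3.1) restate (1.2). By the second, all vectors with $g^+=g-K(g-\bar g)$ satisfy

$$2\bar g^TM(g-g^+)=\|g\|_M^2-\|g^+\|_M^2-\|g-\bar g\|_P^2 .$$

The choice $g=w^k-z$, $\bar g=\bar w^k-z$ gives (3.2).

Now choose $g=w^k-z$ and $\bar g=\bar w^k-\bar\Phi z$, so that $g^+=w^{k+1}-\Phi z$. Monotonicity of $T$ and (3.1) give $\bar g^TM(g-g^+)\ge\bar g^T\xi^k$. The last block of $\xi^k$ is zero, so $\bar g^T\xi^k=(g^+)^T\xi^k\ge-a_k\|g^+\|_M$. This proves (3.3). □

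By (3.1), $\operatorname{dist}(v,T(\bar w^k))\le C(r_k+a_k)$. Also, $r_k$ is comparable to the stopping quantity $\|w^k-w^{k+1}\|$ of [25].

Inequality (3.3) without errors shows that $\Phi$ is nonexpansive in the $M$-norm. Taking $z=w^k$ and $z=w^*$ in (3.3) gives, respectively,

$$\|w^{k+1}-\Phi w^k\|_M\le2a_k,\qquad\|\bar w^k-\bar\Phi w^k\|_P\le a_k,\tag{3.4}$$

$$D_{k+1}^2+r_k^2\le D_k^2+2a_kD_{k+1}.\tag{3.5}$$

By (3.4) and nonexpansiveness,

$$\|w^k-\Phi^{k-s}w^s\|_M\le2\sum_{i=s}^{k-1}a_i\qquad(k\ge s).\tag{3.6}$$

**Lemma 3.2.** *Let $s\le t$ and $X:=D_s+2\sum_{k=s}^ta_k$. Then $D_k\le X$ for $s\le k\le t+1$, and*

$$\mathcal E_v(\tilde w_{s,t})\le\frac{CX(1+X+\|w^*\|)}{t-s+1},\tag{3.7}$$

$$r_t^2\le C\Big(\frac{D_s^2}{t-s+1}+\sum_{k=s}^ta_k^2\Big).\tag{3.8}$$

*Proof.* The bound on $D_k$ follows from (3.6). Summing (3.5) then gives

$$\sum_{k=s}^tr_k^2\le D_s^2+X(X-D_s)\le X^2.$$

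In particular, $\|\tilde w_{s,t}-w^*\|\le CX$.

Let $w\in\mathcal W$. The linear part of $Q_v$ is skew, so (3.1), the subgradient inequality and (3.2) give

$$\theta(\bar u^k)-\theta(u)+(\bar w^k-w)^TQ_v(w)\le\tfrac12\|w^k-w\|_M^2-\tfrac12\|w^{k+1}-w\|_M^2+a_k\|w^{k+1}-w\|_M .$$

Sum over $k$ and use the convexity of $\theta$. With $\tilde w=\tilde w_{s,t}$ we obtain

$$\theta(\tilde u)-\theta(u)+(\tilde w-w)^TQ_v(w)\le\frac{3X(X+\|w-w^*\|_M)}{t-s+1}.$$

This bounds $\mathcal G_v(\tilde w)$. For $w=(u^*,\lambda)$ the left side equals $f_v(\tilde u)-f_v^*-\lambda^Tq$, where $q=A\tilde x+B\tilde y-b$. Sending $\lambda$ to infinity in the direction $-q$ gives $\|q\|\le CX/(t-s+1)$. The choice $\lambda=0$ bounds $f_v(\tilde u)-f_v^*$ from above, and the KKT conditions give $f_v(\tilde u)-f_v^*\ge q^T\lambda^*$. This proves (3.7).

For (3.8), put $F_k=w^k-\Phi w^k$, $g=F_{k+1}-F_k$ and $h=w^{k+1}-\Phi w^k$. Then $w^{k+1}-w^k=h-F_k$. Applying (3.3) to the exact steps from $w^{k+1}$ and $w^k$ gives

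$$\|h-F_k-g\|_M^2+c\|g\|_M^2\le\|h-F_k\|_M^2 .$$

Expanding and using (3.4), we get

$$\|F_{k+1}\|_M^2-\|F_k\|_M^2\le2h^TMg-c\|g\|_M^2\le Ca_k^2.\tag{3.9}$$

Moreover, (3.4) gives

$$\big|\,r_k-\|K^{-1}F_k\|_P\big|\le a_k.\tag{3.10}$$

Hence $r_t^2\le C(r_j^2+\sum_{k=s}^ta_k^2)$ for $s\le j\le t$. Average over $j$, and use $\sum_jr_j^2\le X^2$ and the Cauchy–Schwarz inequality. □

**Lemma 3.3.** *Suppose that $a_k\le\nu_kr_k$ and $0\le\nu_k\le1/2$ for $s\le k\le t$, and that $\beta:=\sum_{k=s}^t\nu_k^2\le E_2$. Then*

$$\max_{s\le k\le t+1}D_k\le e^{2E_2}D_s,\qquad\sum_{k=s}^ta_k\le C\sqrt\beta\,D_s,\qquad r_t^2\le\frac{CD_s^2}{t-s+1}.$$

*Proof.* Insert $2a_kD_{k+1}\le\frac12r_k^2+2\nu_k^2D_{k+1}^2$ in (3.5). Since $(1-2\nu_k^2)^{-1}\le1+4\nu_k^2$, we get

$$D_{k+1}^2+\tfrac12r_k^2\le(1+4\nu_k^2)D_k^2 .$$

This gives the first bound, and also $\sum_{k=s}^tr_k^2\le CD_s^2$. The second bound follows by the Cauchy–Schwarz inequality.

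By (3.10), $\frac12r_k\le\|K^{-1}F_k\|_P\le\frac32r_k$. So (3.9) yields $\|F_{k+1}\|_M^2\le(1+C\nu_k^2)\|F_k\|_M^2$. Therefore $r_t^2\le Cr_j^2$ for $s\le j\le t$, and averaging over $j$ gives the third bound. □

### 3.2 A Volume Estimate

For $\eta\in(0,1]$, to be fixed in Theorem 3.5, let $J:=(I+\eta T^{-1})^{-1}$. This map is nonexpansive, and

$$J(v'+\eta w')=v'\qquad\text{whenever }v'\in T(w').$$

Put $Z:=U+\mathbb B(0,\sigma/d)$ and define

$$\mu(Y):=|\{\zeta\in Z\mid J\zeta\in Y\}|,\qquad\psi(v,\rho):=\frac{\mu(\mathbb B(v,\rho))}{|\mathbb B(v,\rho)|},\qquad\psi^*(v):=\sup_{\rho>0}\psi(v,\rho).$$

The measure $\mu$ is an analogue of the Monge–Ampère measure. For the study of monotone graphs through Minty's parametrization, see Alberti and Ambrosio [1].

Since $U$ is convex and contains a ball of radius $\sigma$, the set $Z$ lies in a translate of $(1+1/d)U$. Hence $\mu(\mathcal R^d)=|Z|\le e|U|$. Fubini's theorem and (2.2) give

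$$\mathbb E[\psi(v,\rho)]\le e\quad\forall\rho>0,\qquad\mathbb P(\psi^*>s)\le Cd/s\quad\forall s>0.\tag{3.11}$$

**Lemma 3.4.** *Let $v\in U$, $j\in\{1,2\}$, $L\ge1$, $h>0$ and $0<\delta\le\eta h$, and put $\rho:=6Ld\delta$. Suppose that finitely many pairs with $v_i\in T(w_i)$ satisfy:*

*(i) $\|v_i-v\|\le\delta$ for all $i$;*

*(ii) $\operatorname{conv}\{w_i\}$ has diameter at most $Lh$ and contains a $j$-dimensional Euclidean disc of radius $2h$;*

*(iii) $\eta(\max_i\|w_i\|+3Lh)+\rho\le\sigma/d$.*

*Then*

$$\psi(v,\rho)\ge\frac{d^{\,j-1}}4\Big(\frac{\eta h}\rho\Big)^j.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the $j$-dimensional subspace parallel to the disc, and put

$$\Gamma:=\eta^{-1}\Pi+(h/\delta)(I-\Pi).$$

Then $0\prec\Gamma\preceq(h/\delta)I$. Fix a point $q$ of the concentric disc of radius $h$. By Minty's theorem there are $w'$ and $g$ with

$$v+g\in T(w'),\qquad w'+\Gamma g=q .$$

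Write $g_i=v_i-v$. Monotonicity gives $(g-g_i)^T(q-\Gamma g-w_i)\ge0$. Therefore

$$g^T(w_i-q)+g^T\Gamma g\le g_i^T(w_i-q)+g_i^T\Gamma g\le Lh\delta+\tfrac12h\delta+\tfrac12g^T\Gamma g .$$

The convex hull contains the parallel disc of radius $h$ centered at $q$. Hence some $i$ satisfies $g^T(w_i-q)\ge h\|\Pi g\|$. For this $i$ we obtain

$$\|\Pi g\|+\frac{\|(I-\Pi)g\|^2}{2\delta}\le\Big(L+\frac12\Big)\delta,$$

and so $\|g\|\le3L\delta=\rho/(2d)$.

Put $\zeta_q:=v+g+\eta w'=v+\eta q+(I-\eta\Gamma)g$. Then

$$J\zeta_q=v+g,\qquad\Pi\zeta_q=\Pi(v+\eta q),\qquad\|\zeta_q-v\|\le\eta(\|q\|+3Lh).$$

Let $\rho'=(1-\frac1{2d})\rho$. The ball $\mathbb B(\zeta_q,\rho')$ lies in $Z$ by (iii). The nonexpansive map $J$ sends this ball into $\mathbb B(v,\rho)$.

As $q$ varies, $\Pi\zeta_q$ fills a $j$-dimensional disc of radius $\eta h$. Over each point of that disc, the closed set $Z\cap J^{-1}(\mathbb B(v,\rho))$ thus has a slice containing a $(d-j)$-dimensional ball of radius $\rho'$. Let $V_k$ be the volume of the unit ball of $\mathcal R^k$. Fubini's theorem gives

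$$\psi(v,\rho)\ge\frac{V_jV_{d-j}}{V_d}\Big(1-\frac1{2d}\Big)^{d-j}\Big(\frac{\eta h}\rho\Big)^j .$$

Finally, $(1-\frac1{2d})^{d-j}\ge\frac12$, $V_1V_{d-1}/V_d\ge1$ and $V_2V_{d-2}/V_d=d/2$. □

### 3.3 Contraction of the Exact Iteration

Put $\Omega:=C_0R$, where $C_0:=2e^{2E_2}\|M\|^{1/2}+3$. This number will bound $D_k$ for both algorithms. From now until the end of Section 5, we take $v\in\mathcal V$ and $w^*\in\mathcal W_v^*$ with $\|w^*\|\le R$.

**Theorem 3.5.** *There are constants $C_1,C_2,C_3\ge1$ for which the following holds with $\eta:=[C_1d(1+R/\sigma)]^{-1}$. Let $0<\Delta\le\Omega$, and let $\ell$ be an integer such that*

$$\ell\ge C_2\kappa\qquad\text{and}\qquad\ell>\frac{C_2\kappa}d\,\psi\big(v,\,C_3d\Delta\ell^{-1/j}\big)\quad\text{for }j=1,2.\tag{3.12}$$

*Then every $z$ with $\Delta/2\le\|z-w^*\|_M\le\Delta$ satisfies*

$$\|\Phi^{2\ell}z-w^*\|_M\le0.99\,\|z-w^*\|_M.\tag{3.13}$$

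*Proof.* In this proof, the unnumbered constants do not depend on $C_1$ or $C_2$. Put $D=\|z-w^*\|_M$, $z^k=\Phi^kz$ and $\bar z^k=\bar\Phi z^k$. Suppose that (3.13) fails. Then

$$0.99D<\|z^k-w^*\|_M\le D\qquad(0\le k\le2\ell).$$

By (3.1), $v^k:=v+M(z^k-z^{k+1})$ belongs to $T(\bar z^k)$. By (3.8) without errors,

$$\max\{\|z^k-\bar z^k\|_M,\ \|z^k-z^{k+1}\|_M,\ \|v^k-v\|\}\le CD/\sqrt\ell\qquad(k\ge\ell).\tag{3.14}$$

We take $C_2$ so large that the right side is at most $D/1000$.

*Case 1 (the orbit stalls): $\|z^k-z^\ell\|_M\le D/5$ for $\ell\le k\le2\ell$.* Then $\|\bar z^k-z^\ell\|_M\le D/4$ for these $k$. We construct a nearby point with a much smaller residual, in the spirit of the Brøndsted–Rockafellar property of monotone operators [3].

By Minty's theorem there is $w'$ such that $v+\ell^{-1}Mg\in T(w')$, where $g=z^\ell-w'$. Monotonicity gives

$$(\bar z^k-w')^TM(z^k-z^{k+1})\ge\frac1\ell(\bar z^k-w')^TMg\ge\frac1\ell\Big(\|g\|_M^2-\frac D4\|g\|_M\Big).$$

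Sum over $\ell\le k<2\ell$. By (3.2), the sum of the left sides is at most $\frac12\|g\|_M^2$. Hence $\|g\|_M\le D/2$, and so

$$0.49D\le\|w'-w^*\|_M\le1.5D,\qquad\|\ell^{-1}Mg\|\le CD/\ell .$$

In this case we set $j=1$ and use the two pairs $(w^*,v)$ and $(w',v+\ell^{-1}Mg)$.

*Case 2 (the orbit turns): there is a first $k\in(\ell,2\ell]$ with $\|z^k-z^\ell\|_M>D/5$.* Consider the triangle with vertices $w^*,\bar z^\ell,\bar z^k$. By (3.14), two of its sides have $M$-length in $[0.98D,1.01D]$, and the third has $M$-length in $[0.19D,0.21D]$. By Heron's formula, its inradius in the $M$-norm is at least $D/20$.

In this case we set $j=2$ and use the three pairs $(w^*,v)$, $(\bar z^\ell,v^\ell)$ and $(\bar z^k,v^k)$.

*Conclusion.* The $M$-norm and the Euclidean norm are equivalent up to constants. So in both cases, conditions (i) and (ii) of Lemma 3.4 hold with

$$h=c\Delta,\qquad\delta=C\Delta\ell^{-1/j},\qquad L=C,$$

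where the constants are the same for the two cases. Define $C_3$ by $6Ld\delta=C_3d\Delta\ell^{-1/j}$. This number is the radius $\rho$ of the lemma.

We have $\max_i\|w_i\|+3Lh\le CR$. Choose $C_1$ so that $\eta$ times this bound is at most $\sigma/(2d)$. Since $\ell^{1/j}\ge\sqrt{C_2}\,d^2(1+R/\sigma)$, a large $C_2$ ensures both $\rho\le\sigma/(2d)$ and $\delta\le\eta h$. Lemma 3.4 now applies. Using $\eta\le1$, we get

$$\psi(v,\rho)\ge c\,\frac{\eta^j\ell}d\ge c\,\frac{\eta^2\ell}d=\frac{c\,d\,\ell}{C_1^2\kappa}.$$

For $C_2\ge C_1^2/c$, this contradicts (3.12). □

We now define the function in Theorem 1.1:

$$\ell(v):=\lfloor C_2\kappa(1+\psi^*(v)/d)\rfloor+1,\qquad\tau(v):=800\,\ell(v).$$

Both are infinite when $\psi^*(v)=\infty$, and then $e^{-t/\tau}$ means $1$.

**Corollary 3.6.** *If $\ell=\ell(v)$ is finite, then (3.13) holds whenever $\|z-w^*\|_M\le\Omega$. Moreover, for $s>0$ and $t\ge1$,*

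$$\mathbb P(\tau>s)\le\frac{C\kappa}s,\qquad\mathbb E[e^{-t/\tau}]\le\frac{C\kappa}t,\qquad\mathbb E[\min\{\tau,t\}]\le C\kappa\log(2t).\tag{3.15}$$

*Proof.* The integer $\ell(v)$ satisfies (3.12) for every $\Delta$, which gives the first claim. The tail bound is trivial when $s$ is at most a constant multiple of $\kappa$, and otherwise it follows from (3.11). Next,

$$\mathbb E[e^{-t/\tau}]=\int_0^1\mathbb P\Big(\tau>\frac t{\log(1/q)}\Big)dq\le\frac{C\kappa}t\int_0^1\log\frac1q\,dq=\frac{C\kappa}t .$$

Finally, $\mathbb E[\min\{\tau,t\}]\le1+\int_1^t\mathbb P(\tau>s)\,ds$. □

## 4 The Inexact GPADMM with Absolute Error Control

### 4.1 Algorithm

**Algorithm 1** ([25]). *Choose $w^0\in\mathcal W$ and a summable sequence $\nu_k\ge0$. For $k=0,1,\dots$, perform (1.2) with*

$$\|\xi_x^k\|_{G^{-1}}\le\nu_k,\qquad\|\xi_y^k\|_{S^{-1}}\le\nu_k .$$

Throughout this section we assume $\|w^0\|\le R$ and $\sum_k\nu_k\le R$. By (2.1), $a_k\le\sqrt2\,\nu_k$, so Lemma 3.2 gives $D_k\le\Omega$ for all $k$. We write $\tau=\tau(v)$ and

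$$\hat\nu_t:=\max_{t/4\le k\le t}\nu_k .$$

### 4.2 Convergence

Convergence of Algorithm 1 to a KKT point is Theorem 4.5 of [25]. The next result quantifies it.

**Theorem 4.1.** *For $t\ge1$ and $t/2\le s\le t$, Algorithm 1 satisfies*

$$D_s\le C\big(Re^{-t/\tau}+\min\{\tau,t\}\,\hat\nu_t\big).$$

*Proof.* If $\tau\ge t$, the claim follows from $D_s\le\Omega$. Otherwise, put $\ell=\ell(v)$ and $s_0=\lceil t/4\rceil$. By Corollary 3.6 and (3.6),

$$D_{k+2\ell}\le0.99D_k+C\ell\hat\nu_t\qquad\text{whenever }s_0\le k\le t-2\ell .$$

Iterate this from $s_0$, and use (3.6) on the last incomplete block. This gives

$$D_s\le0.99^{\lfloor(s-s_0)/(2\ell)\rfloor}\,\Omega+C\ell\hat\nu_t .$$

Since $s-s_0\ge t/4-1$ and $0.99\le e^{-1/100}$, the first term is at most $CRe^{-t/(800\ell)}$. □

### 4.3 Ergodic Convergence Rate

**Theorem 4.2.** *For $t\ge1$, Algorithm 1 satisfies*

$$\mathcal E_v(\tilde w_t)\le C(1+R)\Big(\frac Rte^{-t/\tau}+\hat\nu_t\Big),\qquad\mathbb E_R[\mathcal E_v(\tilde w_t)]\le C(1+R)\Big(\frac{\kappa R}{t^2}+\hat\nu_t\Big).$$

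*Proof.* Apply (3.7) with $s=\lceil t/2\rceil$. We have $X\le CR$, and Theorem 4.1 also gives $X\le C(Re^{-t/\tau}+t\hat\nu_t)$. This proves the first bound. The second follows from (3.15). □

### 4.4 Nonergodic Convergence Rate

**Theorem 4.3.** *For $t\ge1$, Algorithm 1 satisfies*

$$r_t^2\le C\Big(\frac{R^2}te^{-t/\tau}+\min\{\tau,t\}\,\hat\nu_t^2\Big),\qquad\mathbb E_R[r_t^2]\le C\kappa\Big(\frac{R^2}{t^2}+\hat\nu_t^2\log(2t)\Big).$$

*Proof.* Take $s=t-\min\{\tau,\lfloor t/2\rfloor\}$. Then $s\ge t/2$, and $t-s+1$ is within a factor $2$ of $\min\{\tau,t\}$. By (3.8) and Theorem 4.1,

$$r_t^2\le C\Big(\frac{R^2e^{-2t/\tau}}{\min\{\tau,t\}}+\min\{\tau,t\}\,\hat\nu_t^2\Big).$$

Now use $e^{-t/\tau}/\min\{\tau,t\}\le1/t$ and (3.15). □

Thus the mean squared residual is $O(1/t^2)$ if $\nu_k=O(k^{-q})$ for some $q>1$. The mean ergodic error is $O(1/t^2)$ if $\nu_k=O(k^{-2})$.

## 5 The Inexact GPADMM with Relative Error Control

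### 5.1 Algorithm

**Algorithm 2** ([25]). *Choose $w^0\in\mathcal W$ and a square-summable sequence $\nu_k\ge0$. For $k=0,1,\dots$, perform (1.2) with*

$$\|\xi_x^k\|_{G^{-1}}\le\nu_k\|x^k-x^{k+1}\|_G,\qquad\|\xi_y^k\|_{S^{-1}}\le\nu_k\|y^k-y^{k+1}\|_S .$$

Throughout this section we assume $\|w^0\|\le R$, $\nu_k\le1/2$ and $\sum_k\nu_k^2\le E_2$, except where Corollary 5.2 drops the last condition. Every square-summable sequence eventually satisfies $\nu_k\le1/2$, and the analysis in [25] makes a similar reduction.

By (2.1), $a_k\le\nu_kr_k$. So Lemma 3.3 applies on every interval of indices, and $D_k\le\Omega$ for all $k$.

### 5.2 Convergence

Suppose that (3.13) holds for $z=w^s$ and some integer $\ell$, and put $\beta=\sum_{k=s}^{s+2\ell-1}\nu_k^2$. Then (3.6), Lemma 3.3 and Young's inequality give

$$D_{s+2\ell}\le(0.99+C\sqrt\beta)D_s\le0.995\,e^{C\beta}D_s.\tag{5.1}$$

**Theorem 5.1.** *For $t\ge1$, Algorithm 2 satisfies*

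$$D_t\le CRe^{-2t/\tau},\qquad\mathbb E_R[\operatorname{dist}(w^t,\mathcal W_v^*)]\le\frac{C\kappa R}t .$$

*Proof.* If $\tau=\infty$, the first bound follows from $D_t\le\Omega$. Otherwise, Corollary 3.6 lets us apply (5.1) to consecutive blocks of length $2\ell$, where $\ell=\ell(v)$. The numbers $\beta$ of these blocks sum to at most $E_2$. Using Lemma 3.3 on the last incomplete block, we obtain

$$D_t\le C\,0.995^{\lfloor t/(2\ell)\rfloor}D_0\le CRe^{-t/(400\ell)}.$$

The second bound follows from (3.15). □

The same argument covers tolerances that do not tend to zero.

**Corollary 5.2.** *There is a constant $c>0$ with the following property. Replace square summability in Algorithm 2 by the condition $\nu_k\le\nu$ for all $k$. If $\tau(v)\le c/\nu^2$, then $D_t\le CRe^{-2t/\tau}$ for all $t$. The set of data violating $\tau(v)\le c/\nu^2$ has probability at most $C\kappa\nu^2$.*

*Proof.* For small $c$ we have $\nu\le1/2$, and every block of length $2\ell(v)$ has $\beta\le c\le E_2$. The first inequality in (5.1) then gives $D_{s+2\ell}\le0.995D_s$ whenever $D_s\le\Omega$. By induction this holds for all consecutive blocks. Conclude as in Theorem 5.1, and use (3.15) for the probability. □

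### 5.3 Ergodic $O(1/t^2)$ Mean Convergence Rate

**Theorem 5.3.** *For $t\ge1$, Algorithm 2 satisfies*

$$\mathcal E_v(\tilde w_t)\le\frac{CR(1+R)}te^{-t/\tau},\qquad\mathbb E_R[\mathcal E_v(\tilde w_t)]\le\frac{C\kappa R(1+R)}{t^2}.$$

*Proof.* Let $s=\lceil t/2\rceil$. By Lemma 3.3 and Theorem 5.1, the number $X$ in Lemma 3.2 satisfies $X\le CD_s\le CRe^{-t/\tau}$. Apply (3.7) and then (3.15). □

### 5.4 Nonergodic $O(1/t^2)$ Mean Convergence Rate

**Theorem 5.4.** *For $t\ge1$, Algorithm 2 satisfies*

$$r_t^2\le\frac{CR^2}te^{-t/\tau},\qquad\mathbb E_R[r_t^2]\le\frac{C\kappa R^2}{t^2}.$$

*Proof.* Use the last bound of Lemma 3.3 with $s=\lceil t/2\rceil$, then Theorem 5.1 and (3.15). □

### 5.5 Mean Iteration Complexity

The tail bound for $\tau$ does not make $\tau$ integrable. To bound the mean of $N_\varepsilon$, we therefore apply Theorem 3.5 separately at each scale.

**Theorem 5.5.** *For $0<\varepsilon\le R/2$, Algorithm 2 satisfies $\mathbb E_R[N_\varepsilon]\le C\kappa\log(R/\varepsilon)$.*

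*Proof.* By Lemma 3.3 there is $C_4\ge1$ such that

$$r_t\le C_4D_s/\sqrt{t-s+1}\qquad(s\le t).\tag{5.2}$$

Put $\Delta_i=2^{-i}\Omega$, and let $I$ be the least integer with $C_4\Delta_I\le\varepsilon$. Then $1\le I\le C\log(R/\varepsilon)$.

For $0\le i<I$, let $q_i$ be the least $q\in\{0,\dots,I-1\}$ such that (3.12) holds with $\Delta=\Delta_i$ and $\ell=4^q$. If there is no such $q$, put $q_i=I$. Let $\ell_i=4^{q_i}$.

We divide the run into blocks, starting at $s=0$. If $D_s\le\Delta_I$, then $r_s\le\varepsilon$ by (5.2), and we stop. Otherwise $\Delta_{i+1}<D_s\le\Delta_i$ for some $i<I$, and we take a block of length $2\ell_i$, which we call a block of type $i$. There are two possibilities.

- If $q_i=I$, then $r_{s+2\ell_i}\le C_4\Omega2^{-I}\le\varepsilon$ by (5.2), and we stop after this block.
- If $q_i<I$, then Theorem 3.5 applies to $z=w^s$, so (5.1) holds for this block. We continue from $s+2\ell_i$.

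Any $h$ consecutive blocks of the second kind multiply $D_s$ by at most $C\,0.995^h$. Two blocks of the same type start at distances whose ratio exceeds $1/2$. Hence each type occurs at most $C$ times, and

$$N_\varepsilon\le C\sum_{i<I}\ell_i .$$

Write $\psi_h=\psi(v,C_3d\Delta_h)$. If $q_i>0$, then (3.12) fails for $q=q_i-1$. So at least one of the following holds:

$$4^q<C_2\kappa,\qquad4^q\le C_2\kappa\,\psi_{i+2q},\qquad4^q\le C_2\kappa\,\psi_{i+q}.$$

The indices $i$ with $q_i=0$, or with the first alternative, contribute at most $C\kappa I$ to $\sum_i\ell_i$.

For the second alternative, fix $h<3I$ and consider the indices $i$ with $i+2(q_i-1)=h$. They have distinct values of $q_i$. Their numbers $\ell_i$ are therefore distinct powers of $4$, each at most $4C_2\kappa\psi_h$, and they sum to at most $C\kappa\psi_h$. The third alternative is handled in the same way. Thus

$$N_\varepsilon\le C\kappa\Big(I+\sum_{h=0}^{3I-1}\psi_h\Big).$$

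The radii defining $\psi_h$ do not depend on $v$, so $\mathbb E[\psi_h]\le e$ by (3.11). The claim follows. □

Corollary 3.6, Theorem 5.1 and Theorems 5.3–5.5 together prove Theorem 1.1.

**Remark 5.6.** All the bounds on $\mathbb E_R$ also hold for Gaussian data with arbitrary mean and covariance $(\sigma^2/d)I$, with $\mathcal R^d$ in place of $U$ in the definition of $\mathcal V$. Indeed, this law is a mixture of uniform laws on balls of random radius $\sigma'=\sigma\chi_{d+2}/\sqrt d$, where $\chi_{d+2}$ has the chi distribution with $d+2$ degrees of freedom. Since $\mathbb E[(\sigma')^{-2}]=\sigma^{-2}$, averaging the bounds over $\sigma'$ preserves them.

## 6 Sharpness of the Rates

Consider the problems

$$\min\{|y|-c_1x-c_2y\mid\omega x+y=b,\ x\in[-1,1],\ y\in\mathcal R\},\qquad\omega\in[0,1],\tag{6.1}$$

with $U=[-\sigma,\sigma]^3$ and $0<\sigma\le1/8$. Eliminating $y$ shows that every instance has a KKT point with $|x|\le1$, $|y|\le2$ and $|\lambda|\le2$. So we may take $R=3$, and then $\mathcal V=U$.

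We run (1.2) without errors from $w^0=0$, with $\alpha=G=S=H=1$. The constants in our upper bounds do not depend on $\omega$ or $\sigma$.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following statements hold.*

*(a) Let $\omega=0$, $\sigma=1/8$ and $t\ge1$. Then $\mathbb P(\operatorname{dist}(w^t,\mathcal W_v^*)\ge3/4)\ge c/t$. Moreover, $\mathbb E[\mathcal G_v(\tilde w)]\ge c/t^2$ for every choice of a convex combination $\tilde w$ of $\bar w^0,\dots,\bar w^t$, even with weights depending on $v$.*

*(b) Let $t\ge1$, $\omega=(t+1)^{-1/2}$ and $\sigma=1/8$. Then $\mathbb E[r_t^2]\ge c/t^2$.*

*(c) Let $\omega=8\sigma$ and $0<\varepsilon\le\sigma^2$. Then $\mathbb E[N_\varepsilon]\ge c\,\sigma^{-2}\log(1/\varepsilon)$.*

*Proof.* (a) Here $x^{k+1}$ is the projection of $x^k+c_1$ onto $[-1,1]$. The event

$$\frac1{8(t+1)}\le c_1\le\frac1{4(t+1)}$$

has probability $1/(2(t+1))$. On this event $x^*=1$, while $0\le x^k\le1/4$ for $k\le t+1$. This gives the first claim. The test point $w=\tilde w+(\frac12,0,0)$ gives $\mathcal G_v(\tilde w)\ge c_1/2$ on the same event, which proves the second.

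For (b) and (c), suppose that $\omega>0$ and $|c_1|,|b|\le\omega/8$. Then $w^*=(b/\omega,0,-c_1/\omega)$ is a KKT point. Define a sequence by $y^k=0$ and

$$(x^k-x^*)+\mathrm i(\lambda^k-\lambda^*)=-(1+\mathrm i\omega)^{-k}(x^*+\mathrm i\lambda^*).$$

It starts at $0$ and satisfies $|x^k|<1$ and $|c_2+\lambda^k|<1$. It also satisfies

$$x^{k+1}=x^k+c_1+\omega\lambda^{k+1},\qquad\lambda^{k+1}=\lambda^k-(\omega x^{k+1}-b).$$

Hence it is the sequence generated by (1.2), and $\bar w^k=w^{k+1}$. Since $P=I$,

$$r_k^2=(c_1^2+b^2)(1+\omega^2)^{-(k+1)}.\tag{6.2}$$

(b) The event $\{|c_1|\le\omega/8,\ \omega/16\le|b|\le\omega/8\}$ has probability $\omega^2/2$. On it, (6.2) gives $r_t^2\ge\omega^2/(256e)$. Since $\omega^4=(t+1)^{-2}$, the claim follows.

(c) Now (6.2) holds on all of $U$. With probability $1/2$ we have $|b|\ge\sigma/2$, and then

$$r_k\ge\tfrac\sigma2\,e^{-32\sigma^2(k+1)}.$$

On this event $N_\varepsilon\ge1$ and

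$$N_\varepsilon+1\ge\frac{\log(\sigma/(2\varepsilon))}{32\sigma^2}\ge\frac{\log(1/\varepsilon)}{96\sigma^2},$$

where the last step uses $\varepsilon\le\sigma^2\le1/64$. □

Part (a) shows that the tail $1/s$ and the ergodic mean rate $1/t^2$ are optimal already for one fixed family. In part (b) the family depends on $t$. It shows that the nonergodic mean rate is optimal as a bound over all families with given $d$, $R$ and $\sigma$. Part (c) matches the factor $(R/\sigma)^2\log(R/\varepsilon)$ in Theorem 5.5.

On the events used in (a) and (b), the gap and the squared residual are at least $c/t$. So the worst-case orders of [25] cannot be improved uniformly in the data.

## 7 Conclusions

We have shown that the $O(1/t)$ rates of the inexact GPADMM with relative error control are attained only on a small set of linear data. For every convex family (1.1), over the instances with a KKT point in a given ball, the tail-average error and the last-iterate squared residual are $O(1/t^2)$ in the mean. The mean iteration complexity is logarithmic in the accuracy and polynomial in $d$ and $R/\sigma$. Under absolute error control the rates hold up to explicit tolerance terms.

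The orders in $t$, $\varepsilon$ and $R/\sigma$ are sharp. We do not claim that the power $d^4$ is sharp. Our argument also uses randomness in all of $c_1$, $c_2$ and $b$, and it does not cover the case in which only some of them are perturbed.
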